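# Operator hydrodynamics in a minimal Floquet model at large finite $q$, up to stretched-exponential times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Floquet circuit of Chan, De Luca and Chalker, a chain of $q$-state spins evolving under fixed Haar-random nearest-neighbour gates, together with its translation-invariant version built from a single gate. Let $T=\exp(q^{1/50})$. For sufficiently large finite $q$ we prove that, with probability at least $1-1/T$, an individual circuit has the following behaviour up to time $T$. The end of a spreading two-site operator moves with a velocity $v_B=2-4q^{-2}+O(q^{-5/2})$, strictly below the light-cone velocity. For $t\gg q^2$ its distribution is asymptotically Gaussian, with variance $8t/q^2$. Two-point functions decay exponentially down to order $T^{-2}$ and do not revive, and as a consequence the infinite-time average of an autocorrelation function is at most $4/T$. For the single-site out-of-time-order correlator we obtain the broadened profile on even sites, in the shorter range $q^2\ll t\le q^{2.01}$. The behaviour of the front as $t\to\infty$ at fixed $q$ remains open.

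## I. Introduction

A local operator in a chaotic spin chain is expected to grow ballistically, with a front that broadens as $\sqrt t$. This picture was derived for unitary circuits that are random in both space and time [2,3]. There every gate is new, and averaging over gates turns the end of the operator into a biased random walker.

The picture matters because it should also describe systems without noise. In a Floquet system, however, the same gates act in every period, so the randomness of the walk has to be generated by the dynamics itself. This can fail. Random Clifford gates give the same walk as Haar gates when redrawn at each step, but localise operators in one dimension when repeated periodically [4].

Chan, De Luca and Chalker [1] introduced the brickwork Floquet circuit with Haar gates as a minimal model of an ergodic phase, and solved it for $q\to\infty$ at fixed time. In that limit the front is a sharp step on the light cone. They asked whether corrections in $1/q$ separate the butterfly velocity from the light-cone velocity and broaden the step. Direct averaging can address this only over a limited range of times. Each gate occurs of order $t/q^2$ times in the diagram for the front at time $t$, and the $1/q$ series for Haar averages converges only if a gate occurs at most $q^2$ times.

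Here we prove that both effects occur, and we follow them to times longer than every power of $q$. The results hold for individual circuits, and for a chain with no spatial disorder as well as for the original model. They show in particular that the overlap of a local operator with any normalisable conserved operator vanishes to all orders in $1/q$. Earlier analytical treatments of the front in chaotic Floquet circuits take $q\to\infty$ first [1,5,6], use dual-unitary gates, for which the front stays on the light cone [7,8], or truncate an expansion without a bound on the error at long times [9–11]. We compare with them in Sec. V.

The proof uses randomness to establish a property of short diagonal strings of gates. The subsequent analysis of the dynamics is deterministic. Its main obstacle is reversibility: there are operators whose front retreats at the speed of light for arbitrarily long times, and we have no information about the interior of a spreading operator with which to exclude them. We show that a front that has just advanced has an extremely small amplitude to begin a long retreat, whatever lies behind it. This confines the problem to a window moving with the front, and yields a master equation with short memory and a controlled error.

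Section II gives the model and the theorems. Section III sets up transfer matrices along the light cone, and Sec. IV uses them to derive the results. Section V discusses related work and open questions. The longer proofs are in four appendices.

## II. Model, observables and results

Each site $x\in\mathbb Z$ carries a space $\mathbb C^q$, and the unitary gate $U_x$ acts on sites $x$ and $x+1$. The Floquet operator is
$$
W=W_2W_1,\qquad W_1=\bigotimes_{x\ \rm odd}U_x,\qquad W_2=\bigotimes_{x\ \rm even}U_x ,
$$
and $O(t)=W^{-t}OW^t$ is well defined for any local $O$. The light-cone velocity is $2$. We consider two ensembles. In the *disordered* ensemble of Ref. [1], the $U_x$ are independent and Haar distributed. In the *clean* ensemble, all $U_x$ equal a single Haar-distributed gate $U$.

We write $\mathrm{tr}$ for the normalised trace, and call $O$ normalised if $\mathrm{tr}\,O^\dagger O=1$. An *initial operator* is a normalised traceless operator on sites $0$ and $1$. Throughout,
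$$
T=\exp(q^{1/50}).
$$
The three theorems below refer to a single event $\mathcal G$. For either ensemble and all sufficiently large $q$,
$$
\Pr(\mathcal G)\ge 1-1/T. \tag{1}
$$
On $\mathcal G$ the theorems hold simultaneously for all initial operators. We have not optimised the exponents or the threshold on $q$.

### A. Operator front

Expand $O(t)$ in products of orthonormal single-site operators, one of which is the identity. Let $R(x,t)$ be the total squared amplitude of the products that are the identity on every site to the right of $x$. This is the distribution function of the right end of the operator [2,3]. It is also an out-of-time-order correlator, since $1-R(x,t)$ is the average of $\frac12\mathrm{tr}\,|[O(t),V]|^2$ over Haar unitaries $V$ on the sites $x+1,\dots,2t$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *There is a velocity*
$$
v_B=2-4q^{-2}+O(q^{-5/2}),
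$$
*non-random in the disordered ensemble and a function of $U$ in the clean one, with the following property. For every $\eta>0$ there is $C_\eta$ such that, if $q\ge C_\eta$ and $C_\eta q^2\le t\le T$, then on $\mathcal G$*
$$
\sup_x\left|R(x,t)-\Phi\!\left(\frac{x-v_Bt}{\sqrt{8t}/q}\right)\right|\le\eta .
$$

To the stated accuracy, the velocity and width are those of the circuit that is random in time [2,3].

### B. Local relaxation

**Theorem 2.** *Let $q$ be sufficiently large, and let $O'$ be a normalised operator supported either in $x\le1$ or in $x\ge0$. On $\mathcal G$, for $1\le t\le T$,*
$$
|\mathrm{tr}[O(t)O']|\le q^{-3(t-1)/4}+T^{-2}. \tag{2}
$$
*Moreover, suppose that $I$ is a normalised element of the Hilbert-space completion of the local operators, with $W^{-1}IW=e^{i\omega}I$. Then on $\mathcal G$*
$$
|\mathrm{tr}[I^\dagger O]|^2\le 4/T. \tag{3}
$$

Equation (2) covers every $O'$ on two adjacent sites. By the mean ergodic theorem, (3) bounds the infinite-time average of $\mathrm{tr}[O^\dagger O(t)]$ by $4/T$.

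### C. Single-site out-of-time-order correlator

Let $O_y$ act on site $y$. Suppose that $O$ and $O_y$ are Hermitian and traceless, and square to the identity. As in Ref. [1], but without an ensemble average, set
$$
\mathcal C(y,t)=1-\mathrm{tr}[O(t)O_yO(t)O_y].
$$

**Theorem 3.** *Let $q$ be sufficiently large. On $\mathcal G$, for $q^2\le t\le T$ and even $y\ge 2t-q^{1/50}$,*
$$
|\mathcal C(y,t)-1+R(y-1,t)|\le4q^{-3/4}.
$$

For $q^2\ll t\le q^{2.01}$ this strip contains the whole front. In that range, Theorems 1 and 3 show that the step found in Ref. [1] broadens into the profile $\Phi\big(q(v_Bt-y)/\sqrt{8t}\big)$.

## III. Light-cone transfer matrices

From now on $q$ is sufficiently large, $C$ denotes absolute constants, and
$$
\epsilon=q^{-3/4},\qquad \ell=\lceil q^{1/50}\rceil,\qquad m=8\ell,\qquad \delta=q^{-\ell/3}.
$$
Since $T\le e^\ell$, both $\delta$ and $\epsilon^{\ell/2}/\delta$ are smaller than any fixed power of $1/T$.

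### A. Right-movers and left-movers

We regard operators as states. Each site then carries the $q^2$-dimensional space of matrices, with inner product $\mathrm{tr}\,A^\dagger B$, and we call the identity matrix the *vacuum*. A gate acts by $A\mapsto U_x^\dagger AU_x$. This map is unitary and fixes the two-site vacuum.

Label the gates in the future of $O$ by $(n,k)$ with $n,k\ge1$. Gate $(n,k)$ is $U_{n-k}$ and lies in layer $n+k-1$, with two layers per period. Two wires cross at this gate. *Right-mover* $k$ enters on the left and continues to gate $(n+1,k)$. *Left-mover* $n$ enters on the right and continues to gate $(n,k+1)$. Right-mover $1$ and left-mover $1$ initially carry $O$, and all other wires start in the vacuum.

We retain $K=\lceil4T\rceil$ right-movers. Let $\psi_n$ be the unit vector obtained after left-movers $1,\dots,n$ have crossed all of them. For $n\ge2$ we have $\psi_n=\mathsf V_n\psi_{n-1}$, where the isometry $\mathsf V_n$ appends a vacuum left-mover and applies gates $(n,1),\dots,(n,K)$.

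Let $P_k$ project right-movers $1,\dots,k$ onto the vacuum, with $P_0=1$, and let $\Delta_k=P_k-P_{k+1}$. We say that a vector in the range of $\Delta_k$ has *lag* $k$. Since gates fix the vacuum, the lag cannot decrease:
$$
\mathsf V_nP_k=P_k\mathsf V_nP_k. \tag{4}
$$
Define
$$
G(n,k)=\|P_k\psi_n\|^2,\qquad p_n(k)=\|\Delta_k\psi_n\|^2,
$$
with $p_n(k)=0$ if $n<1$ or $k<0$. Then
$$
R(x,t)=G(n,k)\qquad\text{for}\quad x=n-k,\quad 2t=n+k-1. \tag{5}
$$
Indeed, after $2t$ layers the sites to the right of $x$ hold the right-movers $k'\le k$ and the left-movers $n'>n$. In these layers, gates with $n'>n$ act only on those wires and fix their vacuum, while gates with $k'>k$ act only on the other wires. Neither group affects $R(x,t)$.

### B. Regular circuits

A *window* $(a,b]$ consists of right-movers $a+1,\dots,b$. On the range of $P_a$, left-mover $n\ge2$ reaches the window in the vacuum. It crosses the window through a *staircase* of $b-a$ gates. An observable $Y$ on the window therefore evolves by
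$$
\mathcal M_n(Y)=\mathsf V_n^\dagger Y\mathsf V_n ,
$$
where $\mathsf V_n$ now contains only the gates of this staircase.

We use $P_j$ and $\Delta_j$ also for their restrictions to the window. There $P_b$ has rank one, and
$$
\tfrac14q^{2(b-j)}\le\mathrm{Tr}\,\Delta_j\le q^{2(b-j)}\qquad(a\le j<b). \tag{6}
$$
Here $\mathrm{Tr}$ is the unnormalised trace on the window. Put $\|Y\|_2^2=\mathrm{Tr}\,Y^\dagger Y$. With respect to this norm, let $\Pi$ be the orthogonal projection onto the span of $\Delta_a,\dots,\Delta_{b-1},P_b$. This span is the maximally chaotic subspace of Refs. [7,8,11]. Finally, for the staircase consisting of the single gate $U_x$, let
$$
z_x=\mathrm{Tr}[\Delta_{b-1}\mathcal M(P_b)]\,/\,\mathrm{Tr}\,\Delta_{b-1}.
$$
This is the mean probability that the gate turns the front back.

We call a circuit *regular* if both it and its mirror image satisfy
$$
\|(\mathcal M-\Pi)Y\|_2\le\epsilon\|Y\|_2\ \text{ for all }Y,\qquad |q^2z_x-1|\le2\epsilon, \tag{7}
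$$
for every staircase of at most $m$ gates, and every gate, in the region $|x|\le5T$.

**Proposition.** *In either ensemble, the circuit is regular with probability at least $1-1/(2T)$.*

This is proved in Appendix A. In the rest of Secs. III and IV the circuit is assumed regular.

### C. Expansion within a window

The following lemma is a memory expansion of the kind used in Refs. [9,10]. Regularity makes it converge.

**Lemma 1.** *Let $Y$ act on a window $(a,b]$ of length at most $m$, and suppose that $P_jYP_j=0$ for some $a<j\le b$. Let $\chi_{n_0}$ lie in the range of $P_a$ and have norm at most one, and put $\chi_n=\mathsf V_n\chi_{n-1}$ for $n>n_0\ge1$. Then, for $n_0\le n\le4T$,*
$$
\langle\chi_n|Y|\chi_n\rangle=\sum_{s=0}^{n-n_0}\sum_{i=a}^{j-1}y_{s,i}\,\|\Delta_i\chi_{n-s}\|^2+\vartheta,
$$
*where $\sum_iy_{0,i}\Delta_i=\Pi Y$ and*
$$
|y_{s,i}|\le2q^{-(b-i)}\epsilon^s\|Y\|_2,\qquad|\vartheta|\le\epsilon^{n-n_0}\|Y\|_2 .
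$$

*Proof.* Set
$$
Y_0=Y,\qquad Y_s=\mathcal M_{n-s+1}(1-\Pi)Y_{s-1},\qquad y_{s,i}=\frac{\mathrm{Tr}\,\Delta_iY_s}{\mathrm{Tr}\,\Delta_i}. \tag{8}
$$
Write $\langle\cdot\rangle_n$ for the expectation in $\chi_n$. Splitting off $\Pi Y_s$ at each step gives
$$
\langle Y\rangle_n=\sum_{s=0}^{n-n_0}\langle\Pi Y_s\rangle_{n-s}+\langle(1-\Pi)Y_{n-n_0}\rangle_{n_0}.
$$
Since $\mathcal M(1-\Pi)=(\mathcal M-\Pi)(1-\Pi)$, we have $\|Y_s\|_2\le\epsilon^s\|Y\|_2$. This bounds the last term and, with (6) and the Cauchy–Schwarz inequality, the coefficients. The condition $P_jYP_j=0$ is preserved by $\Pi$, and by $\mathcal M$ because of (4). Hence only $i<j$ occurs. ∎

## IV. Derivation of results

### A. Early times

**Lemma 2.** *For $1\le n\le n'\le m$, $1\le k\le K$ and $0\le j\le K-\ell$,*
$$
\|P_k\psi_n\|\le\epsilon^{k-1},\qquad\|P_{j+\ell}\mathsf V_{n'}\cdots\mathsf V_{n+1}\Delta_j\psi_n\|\le\epsilon^{\ell-1}.
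$$

*Proof.* Apply the gates one right-mover at a time. A right-mover that enters in the vacuum, crosses the first $n$ left-movers and is then projected onto the vacuum acts on those left-movers by an operator $L$. Both $L$ and $L^\dagger$ fix their vacuum $|\mathrm{vac}\rangle$.

The gates involved form a staircase of the mirror circuit, and the adjoint of its map $\mathcal M$ sends $|\xi\rangle\langle\mathrm{vac}|$ to $|L\xi\rangle\langle\mathrm{vac}|$. If $\xi$ is orthogonal to the vacuum, then $\Pi$ annihilates $|\xi\rangle\langle\mathrm{vac}|$. By (7), $\|L\xi\|\le\epsilon\|\xi\|$.

After right-mover $1$ has crossed and been projected, the left-movers are in a vector of norm at most one. This vector is orthogonal to the vacuum because $\mathrm{tr}\,O=0$. Each of the next $k-1$ right-movers contributes a factor $\epsilon$, and later ones preserve the norm. This proves the first bound.

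For the second, use $n'$ left-movers, and note that $\Delta_j$ is a product of projections on the individual right-movers $1,\dots,j+1$. After these have crossed and been projected, the left-movers are again in a vector of norm at most one that is orthogonal to the vacuum. The next $\ell-1$ right-movers each contribute a factor $\epsilon$. ∎

### B. Absence of long retreats, and local relaxation

Lemma 1 applies only to vectors whose front already lies in the window. The next lemma, which is the central step, shows that fronts far outside the window can be ignored.

**Lemma 3.** *Let $1\le n\le3T$.*

*(a) If $n/4+\ell\le k\le K$, then $\|P_k\psi_n\|\le\delta$.*

*(b) If $0\le s\le4\ell$ and $0\le a\le K-\ell$, then*
$$
\|P_{a+\ell}\mathsf V_{n+s}\cdots\mathsf V_{n+1}(1-P_a)\psi_n\|\le\delta .
$$

Part (b) is false for general vectors, because a vector can be prepared so that its front retreats. In Appendix B we show that a period of slow change of lag *followed by* a retreat is small in operator norm. The errors from successive periods then add, which is why the estimate lasts for so long.

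*Proof of Theorem 2.* If $O'$ is supported in $x\le1$, then
$$
|\mathrm{tr}[O(t)O']|\le R(1,t)^{1/2}=\|P_t\psi_{t+1}\|.
$$
This is at most $\epsilon^{t-1}$ for $t<m$ by Lemma 2, and at most $\delta\le T^{-2}$ for $t\ge m$ by Lemma 3(a). Reflection gives the case of support in $x\ge0$.

For (3), let $T_0=\lfloor T\rfloor$ and $\bar O=T_0^{-1}\sum_{t=0}^{T_0-1}e^{-i\omega t}O(t)$. Then $\mathrm{tr}[I^\dagger O]=\mathrm{tr}[I^\dagger\bar O]$, and by (2)
$$
\mathrm{tr}\,\bar O^\dagger\bar O\le\frac1{T_0}\Big[1+2\sum_{t=1}^{T_0}(\epsilon^{t-1}+T^{-2})\Big]\le\frac4T .\qquad∎
$$

### C. Operator front

Combining Lemmas 1–3 gives a closed equation for the front.

**Lemma 4.** *There are real coefficients $c_{s,i}(x)$, for $1\le s,i\le\ell$ and $x\in\mathbb Z$, each given by an $x$-independent function of the gates within distance $\ell$ of $x$. For all gates they satisfy*
$$
|q^2c_{1,1}(x)-1|\le2\epsilon,\qquad|c_{s,i}(x)|\le2\epsilon^sq^{-i}. \tag{9}
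$$
*For a regular circuit, $2\le n\le3T$ and $1\le k\le3T$,*
$$
G(n,k)-G(n-1,k)=\sum_{s,i=1}^{\ell}c_{s,i}(n-k)\,p_{n-s}(k-i)+e(n,k), \tag{10}
$$
*and the sum of $|e(n,k)|$ over this whole range is at most $1$.*

The proof is in Appendix C. The term $s=i=1$ describes a walker whose lag increases with probability close to $q^{-2}$ per step. The remaining coefficients have total size $O(q^{-5/2})$. They carry memory and need not be positive, so (10) does not define a Markov chain. In Appendix D we nevertheless derive a central limit theorem from it, which proves Theorem 1.

### D. Single-site out-of-time-order correlator

*Proof of Theorem 3.* For $y>2t$ we have $\mathcal C(y,t)=0$ and $R(y-1,t)=1$. Otherwise take $x=y-1$ in (5), so that $k\le\ell/2+1$ and $n\ge q^2$. Site $y$ holds right-mover $k$. Hence $1-\mathcal C(y,t)=\langle\psi_n|F|\psi_n\rangle$, where $F$ acts on that wire by $A\mapsto O_yAO_y$. The map $F$ is unitary, fixes the vacuum and has trace zero.

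On the window $(0,k]$, write $F=P_k+\sum_{j<k}\Delta_jF$. The first term gives $R(y-1,t)$. To each of the others we apply Lemma 1 with $\chi_n=\psi_n$ and $n_0=1$, using $P_{j+1}\Delta_jF=0$ and $\|\Delta_jF\|_2\le q^{k-j}$.

The projection $\Pi(\Delta_jF)$ vanishes for $j<k-1$ and equals $-\Delta_j/(q^2-1)$ for $j=k-1$. The terms with $s\ge1$ contribute at most
$$
\sum_{s\ge1}\sum_{i\le j<k}2\epsilon^sq^{i-j}p_{n-s}(i)\le3\epsilon ,
$$
and the remainders contribute at most $kq^k\epsilon^{n-1}$. The total is below $4\epsilon$. ∎

## V. Summary and outlook

For large finite $q$ and times up to $\exp(q^{1/50})$, we have derived biased diffusion of the operator front in individual realisations of the minimal Floquet model. The same holds for a circuit that repeats a single typical gate in space and time.

The closest earlier work is by Rampp, Moessner and Claeys [11]. Working near dual unitarity, they project the light-cone transfer matrix onto the range of $\Pi$ and obtain a Gaussian front with velocity $2(1-z)/(1+z)$ in our units, in agreement with Theorem 1. Their projection is controlled for dilute perturbations. Huang, Li, Huse and Chan [12] analyse the triangular structure that follows from (4), and point out that the projection becomes less accurate as the transfer matrix becomes wider. Lemma 3 is what allows us to use only narrow transfer matrices.

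Expansions that retain memory were developed by Zhou and Nahum [9] and by McCulloch and von Keyserlingk [10], and were evaluated numerically or to low order. Equation (10) is an expansion of this type with a proved error. A Gaussian front has also been obtained for the random phase Floquet model, in the limit $q\to\infty$ at fixed time [5].

Three questions are left open. First, we do not prove that the front has positive velocity as $t\to\infty$ at fixed $q$. Our bound on retreats longer than $\ell$ is extremely small, but it does not improve with their length. Second, we do not control the interior of the operator, which is why Theorem 3 gives the profile over a shorter range of times than Theorem 1. Third, entanglement growth depends on exponentially small weights that our additive errors do not resolve. In the disordered model it is expected to be limited eventually by weak links [13].

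## Appendix A: Regularity of Haar staircases

We prove the Proposition by the moment method, in the spirit of Hastings' treatment of random quantum expanders [14]. For a permutation $\pi$, let $|\pi|$ be the least number of transpositions whose product is $\pi$. We use two known facts.

**(W)** [15,16] The Haar average of $N$ entries of $u\in U(D)$ and $N$ entries of $\bar u$ is a sum over a pairing $\sigma$ of their input indices and a pairing $\tau$ of their output indices. For $N\le D$, the weight of $(\sigma,\tau)$ is the absolutely convergent sum of $(-1)^rD^{-N-r}$ over all $r\ge0$ and all *monotone* factorisations $\sigma^{-1}\tau=t_1\cdots t_r$. Monotone means that $t_i=(a_i\,b_i)$ with $a_i<b_i$ and $b_1\le\dots\le b_r$.

**(R)** [17] If permutations $\pi_1,\dots,\pi_k$ of $M$ points have product equal to the identity and generate a transitive group, then $\sum_i|\pi_i|\ge2(M-1)$.

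### 1. Diagrams

Consider a staircase of $w\le m$ gates. Write its $j$-th gate as conjugation by a unitary $u_j$, whose two tensor factors belong to the $j$-th wire of the window and to the passing wire. The $u_j$ are Haar distributed, and are either independent or all equal. Write their product as $u_w\cdots u_1=\sum_{a,c}V_{ac}\otimes|a\rangle\langle c|$, where $a,c$ are indices of the passing wire. The adjoint of $\mathcal M$ is the matrix
$$
\mathcal S=\frac1q\sum_{a,b,c,d=1}^qV_{ac}\otimes\bar V_{bc}\otimes\bar V_{ad}\otimes V_{bd}.
$$
Call its four factors *sheets*. Sheets 1 and 4 are forward, and sheets 2 and 3 are backward. The passing wire is joined at its input by the pairing $\alpha:1\to2,\ 4\to3$, and at its output by $\beta:1\to3,\ 4\to2$.

Apply (W) with $D=q^2$ to $\mathbb E\,\mathcal S^{\otimes p}$, which contains $2pw$ forward gates. Order these gates once and for all. A *diagram* consists of a bijection $\sigma$ from forward to backward gates and a monotone sequence $t_1,\dots,t_r$ of transpositions of forward gates. We put $\tau=\sigma t_1\cdots t_r$. In the disordered ensemble, $\sigma$ and the $t_i$ must preserve the *level* $j$. Here and below we use the fact that monotone sequences on disjoint sets merge in exactly one way into a monotone sequence.

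Let $|\sigma\rangle$ be the unit vector that pairs the window indices according to $\sigma$, so that $\langle\sigma|\sigma'\rangle=q^{-|\sigma^{-1}\sigma'|}$. On each sheet the passing wire has segments of levels $0,\dots,w$, where segment $j\ge1$ starts at gate $j$. There are $M=2p(w+1)$ forward segments.

Let $s$ raise the level by one, modulo $w+1$, on every sheet. At their starts, segments are paired by $\pi=\alpha\sqcup\tau$, where $\alpha$ acts on level $0$. At their ends they are paired by $s^{-1}(\beta\sqcup\sigma)s$. The index loops of the passing wire are therefore the cycles of
$$
\xi=\pi^{-1}s^{-1}(\beta\sqcup\sigma)s=(\pi^{-1}s^{-1}\pi)\,\kappa\,t_r\cdots t_1\,s . \tag{A1}
$$
Here $\kappa=\alpha^{-1}\beta$ exchanges the two forward segments of level $0$ in each of the $p$ copies. With $d=|\xi|$ there are $M-d$ loops. Collecting the powers of $q$ gives
$$
\mathbb E\,\mathcal S^{\otimes p}=\sum_{\rm diagrams}(-1)^rq^{\,p-d-2r}\,|\tau\rangle\langle\sigma| . \tag{A2}
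$$
We call $g=d+r$ the *cost* of a diagram.

*At most $M^{2g}$ diagrams have cost $g$.* By (A1), $\xi$ and $t_1,\dots,t_r$ determine $s'=\pi^{-1}s\pi$. Since $\pi^{-1}s^j=s'^j\pi^{-1}$, and $\pi^{-1}$ is known on level $0$, they determine $\pi$ and hence the diagram. The number of choices is at most $(g+1)(M^2/2)^g\le M^{2g}$.

Say that two copies of $\mathcal S$ are linked if $\tau$ or some $t_i$ connects them. Costs add over connected components, and the term in (A2) factorises over them.

*A connected diagram on $p$ copies has $g\ge3p-2$.* The permutations $s$ and $\kappa$ act transitively on the forward segments of each copy. Each orbit of $\pi^{-1}s\pi$ is the preimage of a backward sheet, and contains a level-$0$ segment from that sheet's own copy. These permutations and the $t_i$ therefore generate a transitive group. Since $|s|=M-2p$ and $|\kappa|=p$, applying (R) to (A1) gives
$$
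2(M-2p)+p+r+d\ge2M-2,
$$
which is the claim.

### 2. The mean

Take $p=1$, so that $g\ge1$. The diagrams other than those with $r=0$ and $d=1$ have total norm at most $3M^4/q$.

For $r=0$, a diagram is a Wick pairing of the cyclic word
$$
u_1\cdots u_w\,\bar u_w\cdots\bar u_1\,u_1\cdots u_w\,\bar u_w\cdots\bar u_1 .
$$
The condition $d=1$ means that it has the maximal number $2w+1$ of loops, so it is non-crossing. Equally many $u$'s and $\bar u$'s then lie between any two partners, and so partners have the same level. Each level $j$ thus carries a pairing $\sigma_j\in\{\alpha,\beta\}$, and $d$ counts the changes in the sequence $\alpha,\sigma_1,\dots,\sigma_w,\beta$.

The leading diagrams are therefore $|v_j\rangle\langle v_j|$, with $v_j=\alpha^{\otimes j}\otimes\beta^{\otimes(w-j)}$ and $0\le j\le w$. These unit vectors are the projections $P_j$ of the window, normalised in $\|\cdot\|_2$, so they span the range of $\Pi$. Their Gram matrix $q^{-|i-j|}$ is within $2/(q-1)$ of the identity. Hence
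$$
\|\mathbb E\,\mathcal S-\Pi\|\le Cm^4/q\le\epsilon/2 . \tag{A3}
$$

### 3. Fluctuations

Let $\mathcal S_0=\mathcal S-\mathbb E\,\mathcal S$. By factorisation and inclusion–exclusion, $\mathbb E\,\mathcal S_0^{\otimes p}$ is the sum (A2) restricted to diagrams with no isolated copy. Every component of such a diagram has $p'\ge2$ copies and cost at least $3p'-2\ge2p'$. Thus $g\ge2p$.

For any pairings $\gamma,\gamma'$ of forward with backward gates, the triangle inequality and $r\ge|\sigma^{-1}\tau|$ give $q^{-r}\langle\gamma'|\tau\rangle\langle\sigma|\gamma\rangle\le\langle\gamma'|\gamma\rangle$. If $M^2\le q/2$, it follows that
$$
|\langle\gamma'|\mathbb E\,\mathcal S_0^{\otimes p}|\gamma\rangle|\le\langle\gamma'|\gamma\rangle\sum_{g\ge2p}M^{2g}q^{p-g}\le2\langle\gamma'|\gamma\rangle\,(M^4/q)^p . \tag{A4}
$$

Complex conjugation of $\mathcal S$ is the same as the exchange of sheets $1\leftrightarrow3$, $2\leftrightarrow4$. For even $p$, the trace of $(\mathcal S_0^\dagger\mathcal S_0)^{p/2}$ therefore equals $q^{2pw}\langle\gamma'|\mathcal S_0^{\otimes p}|\gamma\rangle$, where $\gamma$ and $\gamma'$ join forward to backward sheets of neighbouring copies. Replacing $\mathcal S_0$ by the identity shows that $q^{2pw}\langle\gamma'|\gamma\rangle=q^{4w}$. So
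$$
\mathbb E\|\mathcal S_0\|^p\le2q^{4w}(M^4/q)^p .
$$
Choose $p=100m$. Then $M^4\le Cq^{0.16}$ and $q^{4w/p}\le q^{0.04}$, and Markov's inequality gives
$$
\Pr(\|\mathcal S_0\|>\epsilon/2)\le2(Cq^{-0.05})^{100m}\le q^{-4m}.
$$
Together with (A3), this establishes the first condition in (7).

For the second, take $w=1$, so that $z_x=(q\langle\alpha|\mathcal S|\beta\rangle-1)/(q^2-1)$. On average, a Haar gate distributes the weight of a traceless operator uniformly over the $q^4-1$ traceless basis operators. Hence $\mathbb Ez_x=1/(q^2+1)$. Equation (A4) with $\gamma=\beta^{\otimes p}$ and $\gamma'=\alpha^{\otimes p}$ bounds the $p$-th moment of the real variable $q\langle\alpha|\mathcal S_0|\beta\rangle$ by $2(M^4/q)^p$. Outside an event of probability $q^{-4m}$ this variable has modulus at most $\epsilon$, and then $|q^2z_x-1|\le2\epsilon$.

The mirror circuit has the same distribution as the original. There are at most $CmT$ conditions in all, and $CmTq^{-4m}\le1/(2T)$. ∎

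## Appendix B: Absence of long retreats

We prove Lemma 3. Write $\mathsf B$ for a product of $4\ell$ consecutive isometries $\mathsf V_n$. Which ones are meant is determined by the vector on which $\mathsf B$ acts.

### 1. An advance followed by a retreat

We claim that
$$
\|P_{j+\ell}\,\mathsf B\,\Delta_j\,\mathsf B\,\Delta_i\|\le\epsilon^{\ell/2}\qquad\text{for}\quad j-\ell<i\le j . \tag{B1}
$$
Let $\chi$ be a unit vector in the range of $\Delta_i$. By (4), all vectors involved stay in the range of $P_i$. We may therefore work in the window $(i,j+\ell]$, whose length is less than $2\ell$. There
$$
\|P_{j+\ell}\mathsf B\Delta_j\mathsf B\chi\|^2=\langle\mathsf B\chi|Y|\mathsf B\chi\rangle,\qquad Y=\Delta_j\,[\mathcal M\cdots\mathcal M(P_{j+\ell})]\,\Delta_j ,
$$
with $4\ell$ factors of $\mathcal M$. The projection $P_{j+\ell}$ has rank one in this window, so (7) gives $\|Y\|_2\le(1+\epsilon)^{4\ell}\le2$.

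Since $P_{j+1}YP_{j+1}=0$, only lags at most $j$ occur in the expansion of Lemma 1. Their coefficients are at most $4q^{-\ell}\epsilon^s$. Hence
$$
\langle\mathsf B\chi|Y|\mathsf B\chi\rangle\le\frac{4q^{-\ell}}{1-\epsilon}+2\epsilon^{4\ell}\le\epsilon^\ell ,
$$
which proves (B1).

### 2. Evolution with retreats removed

Define
$$
\phi_n=(1-P_\ell)\psi_n\quad(1\le n\le4\ell),\qquad\phi_{n+4\ell}=\sum_j(1-P_{j+\ell})\,\mathsf B\,\Delta_j\phi_n .
$$
By induction, $\phi_n$ has only components of lag less than $\ell\lceil n/4\ell\rceil$. In particular,
$$
P_k\phi_n=0\qquad\text{for}\quad k\ge n/4+\ell . \tag{B2}
$$
Set $E_n=\sum_j\|P_{j+\ell}\mathsf B\Delta_j\phi_n\|$. Since $\mathsf B$ is an isometry,
$$
\|\psi_{n+4\ell}-\phi_{n+4\ell}\|\le\|\psi_n-\phi_n\|+E_n .
$$
For $n\le4\ell$, Lemma 2 gives $\|\psi_n-\phi_n\|\le\epsilon^{\ell-1}$ and $E_n\le\ell\epsilon^{\ell-1}$. For later steps, (4) gives
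$$
\Delta_j\phi_{n+4\ell}=\sum_{j-\ell<i\le j}\Delta_j\mathsf B\Delta_i\phi_n ,
$$
and so $E_{n+4\ell}\le K\ell\epsilon^{\ell/2}\|\phi_n\|$ by (B1). By induction, for all $n\le3T$,
$$
\|\phi_n\|\le2,\qquad E_n\le2K\ell\epsilon^{\ell/2}\le\delta/2,\qquad\|\psi_n-\phi_n\|\le2nK\ell\epsilon^{\ell/2}\le\delta/2 .
$$
Part (a) now follows from (B2).

For part (b), note that (4) implies $\|(1-P_k)\mathsf V_n\chi\|\le\|(1-P_k)\chi\|$ for every $\chi$. The norm in (b) is thus non-decreasing in $s$, and it suffices to take $s=4\ell$. Then
$$
\|P_{a+\ell}\mathsf B(1-P_a)\psi_n\|\le\|\psi_n-\phi_n\|+\sum_{j<a}\|P_{j+\ell}\mathsf B\Delta_j\phi_n\|\le\delta .\qquad∎
$$

## Appendix C: Master equation

We prove Lemma 4. Fix $(n,k)$, and put $a=\max(0,k-2\ell)$ and $n_0=\max(1,n-\ell)$. Let $\chi_{n_0}=P_a\psi_{n_0}$, and evolve it as in Lemma 1. For $n_0\le n'\le n$ and $j\ge\max(0,k-\ell)$,
$$
\|P_j(\chi_{n'}-\psi_{n'})\|\le\delta . \tag{C1}
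$$
This is Lemma 3(b) if $a>0$, and is trivial if $a=0$.

On the window $(a,k]$, let $Y=\mathcal M_n(P_k)-P_k$. Then $\|Y\|_2\le\epsilon$ by (7), and $P_kYP_k=0$ by (4). Lemma 1 at step $n-1$ gives
$$
\|P_k\chi_n\|^2-\|P_k\chi_{n-1}\|^2=\sum_{s=1}^{n-n_0}\sum_{i=1}^{k-a}c_{s,i}\,\|\Delta_{k-i}\chi_{n-s}\|^2+\vartheta , \tag{C2}
$$
where $c_{s,i}=y_{s-1,k-i}$ and $|\vartheta|\le\epsilon^{n-n_0}$. These coefficients are real because $\mathcal M$ and $\Pi$ preserve Hermiticity. They satisfy (9), since $c_{1,1}=z_{n-k}$.

Taking the vacuum expectation on the first wire of a window intertwines the maps $\mathcal M$, and also the maps $\Pi$, of that window and of the shortened one. By (8), $c_{s,i}$ can therefore be computed in the window $(k-i,k]$. It is a fixed function of the gates $U_y$ with $x-s<y<x+i$, where $x=n-k$. For arbitrary gates and arbitrary $x$, define $c_{s,i}(x)$ to be the number nearest to this function's value that satisfies (9). This leaves the coefficients in (C2) unchanged.

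The terms with $i>\ell$ in (C2) sum to at most $q^{-\ell}$. In the others we replace $\chi$ by $\psi$ using (C1). This gives (10) with
$$
|e(n,k)|\le\epsilon^{n-n_0}+C\delta .
$$
For $n>\ell$ the first term is $\epsilon^\ell\le\delta$. For $n\le\ell$ and $k>2\ell$, every probability in (10) is at most $\epsilon^{2\ell}$ by Lemma 2, so again $|e|\le C\delta$. Therefore
$$
\sum_{n,k}|e(n,k)|\le2\ell\sum_{n\ge2}\epsilon^{n-1}+CT^2\delta\le1 .\qquad∎
$$

## Appendix D: Gaussian profile

We prove Theorem 1 by constructing, for Eq. (10), the analogue of Wald's exponential martingale.

### 1. Solutions of the adjoint equation

Let $\zeta=e^{\mathrm i\theta}$, with $\theta$ complex and $|\theta|\le1/2$. Write $\nabla h(n,k)=h(n,k)-h(n,k-1)$. We look for a solution of
$$
h(n+1,k)-h(n,k)+\sum_{s,i}c_{s,i}(n+s-k-i)\,\nabla h(n+s,k+i)=0 \tag{D1}
$$
in the form
$$
h(n,k)=\zeta^kH_{n-k},\qquad H_0=1,\qquad H_{x+1}/H_x=1-(\zeta-1)\nu_x .
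$$
Substitution shows that it suffices to have
$$
\nu_x=\sum_{s,i}c_{s,i}(y)\,\zeta^{i-1}\frac{H_y}{H_x}(1+\nu_y),\qquad y=x+s-i . \tag{D2}
$$

On the ball $\sup_x|\nu_x|\le2q^{-2}$, the factor $(H_y/H_x)(1+\nu_y)$ is bounded by $2$ and has Lipschitz constant at most $C\ell$. By (9), the terms with $(s,i)\ne(1,1)$ sum to $O(q^{-5/2})$. The right side of (D2) therefore maps the ball into itself, with Lipschitz constant $O(\ell q^{-2})$. Its unique fixed point is analytic in $\theta$, is real at $\theta=0$, and obeys $\nu_x=q^{-2}[1+O(q^{-1/2})]$.

Cauchy's estimates now give, for $|\theta|\le1/4$,
$$
\ln(H_{x+1}/H_x)=-\mathrm i\theta d_x+\tfrac12\theta^2D_x+O(q^{-2}|\theta|^3). \tag{D3}
$$
Here $d_x=\nu_x|_{\theta=0}$ is real, and both $d_x$ and $D_x$ equal $q^{-2}[1+O(q^{-1/2})]$.

### 2. The velocity and the event $\mathcal G$

Let $A(x)=\sum_{y=0}^{x-1}d_y$. We need a number $\bar d$ such that
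$$
|A(x)-\bar dx|\le q^{-3/2}\sqrt x\qquad\text{for}\quad0\le x\le3T . \tag{D4}
$$
In the clean ensemble $d_x$ is independent of $x$, and we take $\bar d=d_0$.

In the disordered ensemble $(d_x)$ is stationary, and we take $\bar d=\mathbb Ed_0$. At $\theta=0$, Eq. (D2) is linear, with a kernel of norm at most $2q^{-2}$. Truncating its Neumann series after $\ell$ terms changes $d_x$ by at most $\delta$. The truncated variable is bounded by $3q^{-2}$ and depends only on gates within distance $2\ell^2$ of $x$.

For $x\ge1$, the truncated version of $A(x)$ thus depends on at most $5\ell^2x$ independent gates, each of which can change it by at most $30\ell^2q^{-2}$. The bounded-differences inequality [18] states that a function of $M$ independent variables, each with influence at most $b$, deviates from its mean by $\lambda$ or more with probability at most $2e^{-2\lambda^2/(Mb^2)}$. Take $\lambda=\frac12q^{-3/2}\sqrt x$ and sum over $x$. We find that (D4) fails with probability at most $6T\exp[-q/(9000\ell^6)]\le1/(2T)$.

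We define $\mathcal G$ as the event that the circuit is regular and (D4) holds. This gives (1). We also define
$$
v_B=\frac2{1+2\bar d}=2-4q^{-2}+O(q^{-5/2}).
$$

### 3. The characteristic function

Consider any sequence of circuits in $\mathcal G$, initial operators and integers $N\le3T$, along which $q\to\infty$ and $\Sigma=\sqrt N/q\to\infty$. For $n\le N$, let $J_n$ be a random variable on $\{0,\dots,N\}$ with $\Pr(J_n\ge k)=G(n,k)$. In the rest of this appendix, probabilities and expectations refer to these variables, at fixed gates.

Fix a real $u$ and put $\theta=u/\Sigma$. Implied constants may now depend on $u$. By (D3), $h=O(1)$ for $|n-k|\le2N$, and the first differences of $h$ there are $O(|\theta|)$. Let
$$
Q_n=\mathbb E\,h(n,J_n)=h(n,0)+\sum_{k=1}^NG(n,k)\nabla h(n,k).
$$
Lemma 2 gives $Q_1=1+O(|\theta|)$. For $n\ge2$,
$$
Q_n-Q_{n-1}=\mathbb E[h(n,J_{n-1})-h(n-1,J_{n-1})]+\sum_{k=1}^N[G(n,k)-G(n-1,k)]\,\nabla h(n,k).
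$$
Insert (10), sum over $2\le n\le N$, and collect the coefficient of each $p_n(k)$. There are three contributions.

- For $k\le N-\ell$, the coefficient is the left side of (D1) with the terms $s>N-n$ omitted. It is therefore $O(\epsilon^{N-n}|\theta|)$.
- Lags $k>N-\ell$ have coefficients $O(|\theta|)$. By Lemma 3(a), their total probability is at most $\delta^2$ for each $n$.
- The errors $e(n,k)$ contribute $O(|\theta|)$ in total.

Hence $Q_N=1+O(|\theta|)\to1$.

Summing (10) over $n,k\le N$ gives $\mathbb EJ_N\le2Nq^{-2}+C$, so $J_N/N\to0$ in probability. By (D3) and (D4),
$$
h(N,J_N)=\exp\Big[\mathrm iuX+\frac{u^2}2\Big(1-\frac{J_N}N\Big)+o(1)\Big],\qquad X=\frac{J_N-\bar d\,(N-J_N)}\Sigma ,
$$
where the $o(1)$ is uniform in $J_N$. It follows that $\mathbb Ee^{\mathrm iuX}\to e^{-u^2/2}$. By Lévy's continuity theorem, $X$ converges in distribution to a standard normal variable. Since $X$ is an increasing function of $J_N$, we obtain, uniformly in $1\le k\le N$,
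$$
G(N,k)=\Phi\!\left(\frac{\bar d\,(N-k)-k}\Sigma\right)+o(1). \tag{D5}
$$

### 4. Return to position and time

Take any sequence of circuits in $\mathcal G$, initial operators and times $t\le T$, with $q\to\infty$ and $t/q^2\to\infty$. Fix a real number $w$, and let $x$ be an odd integer nearest to $v_Bt+w\sqrt{8t}/q$.

By (5), $R(x,t)=G(N,k)$ with $N=t+(x+1)/2$ and $k=t-(x-1)/2$. Eventually $1\le k\le N\le3T$, and $\Sigma=(1+o(1))\sqrt{2t}/q$. Moreover,
$$
\bar d\,(N-k)-k=(\bar d+\tfrac12)(x-v_Bt)-\tfrac12 .
$$
Equation (D5) therefore gives $R(x,t)\to\Phi(w)$. Because $R$ is monotone in $x$ and $\Phi$ is a continuous distribution function, the convergence is uniform in $x$. The sequence was arbitrary, so Theorem 1 follows. ∎

## References

[1] A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. X **8**, 041019 (2018).

[2] A. Nahum, S. Vijay and J. Haah, Phys. Rev. X **8**, 021014 (2018).

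[3] C. W. von Keyserlingk, T. Rakovszky, F. Pollmann and S. L. Sondhi, Phys. Rev. X **8**, 021013 (2018).

[4] T. Farshi, D. Toniolo, C. E. González-Guillén, Á. M. Alhambra and L. Masanes, J. Math. Phys. **63**, 032201 (2022).

[5] T. Yoshimura, S. J. Garratt and J. T. Chalker, *Operator dynamics in Floquet many-body systems*, arXiv:2312.14234.

[6] J. T. Chalker, *Random quantum circuits, chaos and quantum thermalization*, arXiv:2608.21303.

[7] B. Bertini, P. Kos and T. Prosen, SciPost Phys. **8**, 067 (2020).

[8] P. W. Claeys and A. Lamacraft, Phys. Rev. Research **2**, 033032 (2020).

[9] T. Zhou and A. Nahum, Phys. Rev. X **10**, 031066 (2020).

[10] E. McCulloch and C. W. von Keyserlingk, *Operator spreading in the memory matrix formalism*, arXiv:2111.08727.

[11] M. A. Rampp, R. Moessner and P. W. Claeys, Phys. Rev. Lett. **130**, 130402 (2023).

[12] K. Huang, X. Li, D. A. Huse and A. Chan, *Out-of-time-order correlator, many-body quantum chaos, light-like generators, and singular values*, arXiv:2308.16179.

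[13] A. Nahum, J. Ruhman and D. A. Huse, Phys. Rev. B **98**, 035118 (2018).

[14] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

[15] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[16] S. Matsumoto and J. Novak, Int. Math. Res. Not. **2013**, 362 (2013).

[17] R. Ree, J. Combin. Theory Ser. A **10**, 174 (1971).

[18] C. McDiarmid, in *Surveys in Combinatorics, 1989* (Cambridge University Press, 1989), p. 148.
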